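# A CONDITIONAL HARDNESS BOUND AND AN APPROXIMATION ALGORITHM FOR MAX-BISECTION WHEN THE SEMIDEFINITE RELAXATION HAS FULL VALUE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Han gave an approximation ratio for Max-Bisection that depends on $A$, the value of a semidefinite relaxation divided by the total edge weight. At $A=1$ their ratio is 0.7456. We show how far this number can be raised. Assuming the Small-Set Expansion Hypothesis, the ratio 0.963 is NP-hard to achieve on weighted instances with $A=1$. Unconditionally, every ratio below 0.954 can be achieved in randomized polynomial time when $A$ is sufficiently close to 1.

*Key words:* Max-Bisection problem, Hardness of approximation, Semidefinite programming, Small-set expansion, Approximation ratio.

## 1. Introduction

Let $G=(V,E)$ be a graph with an even number $n$ of vertices and with nonnegative edge weights $w_{ij}$ of total $W$. The Max-Bisection problem (MB) asks for a partition of $V$ into two halves with the largest crossing weight $w^*$. An algorithm has ratio $r$ on a class of instances if, on each of them, it returns a bisection of expected weight at least $rw^*$.

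For Max-Cut, Goemans and Williamson [10] obtained the ratio 0.87856. For MB, the ratios 0.651, 0.699, 0.7016 and 0.7028 were obtained in [9], [22], [13] and [8]. Using the Lasserre hierarchy, Raghavendra and Tan [20] reached 0.85, and Austrin, Benabbas and Georgiou [1] reached 0.8776. Under the Unique Games Conjecture the Goemans–Williamson constant cannot be exceeded [15]. Brakensiek, Huang, Potechin and Zwick [4] found an obstacle to attaining it for MB.

Xu and Han [21] let the guarantee depend on the computable number $A=w^{\rm SDP}/W$, where $w^{\rm SDP}$ is the value of the semidefinite relaxation with triangle inequalities. Their ratio $R(A)$ is smallest near $A=0.91$ and rises to $R(1)=0.7456$. For Max-Cut the corresponding guarantee tends to 1 as $A\to1$ ([10]), so the hardness that MB inherits from Max-Cut disappears at this end of the range. Moreover, Guruswami, Makarychev, Raghavendra, Steurer and Zhou [12] obtained a ratio for MB that tends to 1 as $w^*/W\to1$. One may therefore ask whether a better algorithm could have $R(1)$ arbitrarily close to 1.

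The relaxation itself can have an integrality gap at $A=1$ ([12]). It is also NP-hard to solve MB exactly on bipartite graphs [14], and to recognize when its basic relaxation is exact [3]. None of these facts limits the constant ratios that an arbitrary algorithm can achieve. We know of no such limit at $A=1$, and the best published guarantee that we know there is the general one, 0.8776.

We prove two results.

* Under the Small-Set Expansion Hypothesis, the ratio 0.963 is NP-hard to achieve on weighted instances with $A=1$. Some constant below 1 remains hard if any fixed level of the Lasserre hierarchy is required to have value $W$ (Theorem 3.4).
* Every ratio below 0.954 is achievable in randomized polynomial time if $A$ is close enough to 1 (Theorem 5.4).

Both results come from a trade-off among five components of the graph. In the hard instances, one component hides a good bisection and the other four are stars that are expensive to split. The algorithm finds five blocks of vertices, any one of which can absorb the imbalance. It compares these five choices with the rounding of [20].

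Fooling the relaxation by an odd number of unbalanced bipartite components is an idea from [12]. Reductions on permuted tuples are due to Raghavendra and Steurer [18]. Raghavendra, Steurer and Tulsiani [19] used them to prove a Gaussian-type gap for Min-Bisection, which is the closest earlier hardness result. We need a bipartite version with explicit constants, and we prove it by a discrete form of Eldan's martingale argument for Gaussian noise stability [7]. The algorithm uses the uncorrelated solutions and threshold rounding of [20] and [1].

## 2. SDP Relaxation of MB and the Hard Instances

We write a cut as $x\in\{\pm1\}^n$, with weight $w(x)=\frac12\sum_{i<j}w_{ij}(1-x_ix_j)$. It is a bisection if $\sum_ix_i=0$. The relaxation used in [21] is

$$
\begin{aligned}
w^{\rm SDP}:=\ \text{Max}\quad&\frac12\sum_{i<j}w_{ij}(1-v_i\cdot v_j)\\
\text{s.t.}\quad&\sum_iv_i=0,\qquad \|v_i\|=1\quad(1\le i\le n),\\
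&a\cdot b+a\cdot c+b\cdot c\ge-1\quad\text{for all }a,b,c\in\{\pm v_1,\dots,\pm v_n\}.
\end{aligned}\tag{2.1}
$$

The level-$p$ Lasserre relaxation maximizes $\Lambda(w(x))$ over linear functionals $\Lambda$ on polynomials of degree at most $2p$, taken modulo $x_i^2=1$. The constraints are $\Lambda(1)=1$, $\Lambda((\sum_ix_i)^2)=0$, and $\Lambda(f^2)\ge0$ whenever $\deg f\le p$.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\operatorname{sgn}0=1$. A random bisection shows that $w^*\ge W/2$. Greedy vertex swapping ([9]; [21, Lemma 2.1]) turns a cut $x$ into a bisection and keeps at least the fraction $1/(1+|\sum_ix_i|/n)$ of its weight. This gives

**Lemma 2.1.** *From any cut $x$ one can compute a bisection of weight at least $w(x)-W|\sum_ix_i|/n$.*

Let $H$ be a regular weighted graph on a set $U$ of $N$ vertices. We use the following notation.

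$P$: the transition matrix of the random walk on $H$, which is symmetric.

$\mu$: the uniform probability measure on $U$.

$e(X)=\mathbb E_\mu[1_X\cdot P1_X]$: the probability that a random edge has both ends in $X$.

**Small-Set Expansion Hypothesis** ([18], [19]). *For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish the following cases.*

*Yes: some $X\subset U$ with $\mu(X)=\delta$ has $e(X)\ge(1-\eta)\delta$.*

*No: every $X\subset U$ with $\mu(X)=\delta$ has $e(X)\le\eta\delta$.*

Here $\delta N$ is an integer, and we may take $N$ larger than any given constant. If $\mu(X)\ge\delta$, a random subset of $X$ of measure $\delta$ contains both ends of a given edge of $X$ with probability at least $\delta^2/(2\mu(X)^2)$. Hence, in the No case,

$$e(X)\le2K^2\eta\delta\qquad\text{whenever }K\ge1\text{ and }\mu(X)\le K\delta.\tag{2.2}$$

Taking $X=U$ shows that large No instances exist only if $\delta\le2\eta$, so we assume this.

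The reduction has an integer parameter $p\ge2$. The main case is $p=2$. Put

$$s=0.102,\qquad m=10\Big\lceil\frac{\ln2}{10\delta}\Big\rceil,\qquad r=0.9\,m .$$

**Reduction**

Step 1. **Tuples:** Let $V_L=U^r$, $V_R=U^m$ and $d=|V_R|-|V_L|$.

Step 2. **Core:** Choose $b_1,\dots,b_m\in U$ independently and uniformly. Obtain each $a_i$ from $b_i$ by an independent step of the walk. Join $(b_1,\dots,b_r)\in V_L$ to a uniformly random reordering of $(a_1,\dots,a_m)\in V_R$. The weight of an edge is the probability that it is produced. We call this bipartite graph the *core*.

Step 3. **Stars:** Add $2p$ disjoint stars, each with $d+1$ leaves. Each star has weight $2s$, divided equally among its edges.

The resulting graph $G$ has polynomial size, an even number of vertices, and total weight $W=1+4ps$. Note that $|V_L|\le|V_R|/N$.

**Lemma 2.2.** *The graph $G$ has $A=1$, and its level-$p$ Lasserre relaxation has value $W$.*

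*Proof.* The core and the stars are $2p+1$ bipartite graphs, and in each of them one side has $d$ more vertices than the other. Take unit vectors $c_0,\dots,c_{2p}$ with pairwise inner products $-1/(2p)$. Their sum is zero. Give the vector $c_k$ to the large side of the $k$th graph and $-c_k$ to its small side. Then $\sum_iv_i=0$ and the objective equals $W$. The left side of a triangle inequality is at least $-3/4$ if three different $c_k$ occur in it. Otherwise we may assume $a=\pm b$, and it equals $1+2a\cdot c$ or $-1$. So (2.1) is satisfied.

Grigoriev [11] and Laurent [16] showed that the level-$p$ constraints are feasible for $2p+1$ variables $y_0,\dots,y_{2p}$. Substituting $x_i=\pm y_k$ as above proves the second claim. $\square$

## 3. Analysis of the Reduction

We take $\eta$ small and $N$ large, so that $m\delta=\ln2+O(\eta)$.

**Lemma 3.1.** *In the Yes case, $w^*\ge W-0.036$.*

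*Proof.* Let $X$ be the set given by the hypothesis. A tuple of $V_R$ gets the value $+1$ if it has an entry in $X$, and $-1$ otherwise. On $V_L$ use the opposite rule.

A random edge of the core can be uncut in only two ways. The first is that, for some $i\le r$, exactly one of $a_i,b_i$ lies in $X$. The second is that $X$ contains some $a_i$, but none with $i\le r$. So the uncut weight is at most

$$2r\eta\delta+(1-\delta)^r-(1-\delta)^m=2^{-0.9}-\tfrac12+O(\eta).$$

The fraction of $V_R$ with value $+1$ is $1-(1-\delta)^m=\frac12+O(\eta)$. Cut all the stars completely, with the leaves of $p$ of them on each side. Then $|\sum_ix_i|/n=O(\eta+1/N)$. Since $2^{-0.9}-\frac12<0.0359$, Lemma 2.1 gives the result. $\square$

For the No case, let $f:U^m\to(0,1)$ be a symmetric function, and consider the martingale

$$M_j=\mathbb E[f(a_1,\dots,a_m)\mid b_1,\dots,b_j].$$

Put $I(x)=\phi(\Phi^{-1}(x))$. The next lemma says that, up to a small error, $M_j$ moves no faster than the conditional probability of a Gaussian half-space.

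We shall use the $L^1$ Berry–Esseen theorem (see [5]). Suppose that $Z$ is a sum of independent centred variables $Z_i$ with total variance 1, and that $g$ is 1-Lipschitz. Then $\mathbb Eg(Z)$ differs from its value for a standard normal variable by $O(\sum_i\mathbb E|Z_i|^3)$.

**Lemma 3.2.** *Assume the No case and let $\zeta=\eta^{1/6}$. Let $j<r$ and $\ell=m-j$. Conditionally on any values of $b_1,\dots,b_j$,*

$$\ell\,\mathbb E|M_{j+1}-M_j|^3=O(\zeta),\qquad \ell\,\mathbb E(M_{j+1}-M_j)^2\le I(M_j)^2+O(\zeta^{1/4}),$$

*with absolute implied constants.*

*Proof.* All expectations are conditional on $b_1,\dots,b_j$. Since $m/10\le\ell\le m$, we have $\ell=\Theta(1/\delta)$. Define

$$\chi(v)=\mathbb E[f\mid a_{j+1}=v]-M_j,\qquad\psi=P\chi .$$

Then $M_{j+1}-M_j=\psi(b_{j+1})$. Both $\chi$ and $\psi$ have mean zero and are bounded by 1. The variables $\chi(a_i)$, $i>j$, are orthogonal, and the symmetry of $f$ gives $\mathbb E[f\chi(a_i)]=\mathbb E\chi^2$ for each of them. By Bessel's inequality,

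$$\ell\,\mathbb E\psi^2\le\ell\,\mathbb E\chi^2\le\operatorname{Var}f\le\tfrac14 .$$

Consequently $X_1=\{|\chi|>\zeta/2\}$ and $X_2=\{|\psi|>\zeta\}$ have measure $O(\delta/\zeta^2)$. On $X_2$ we have $P1_{X_1}\ge\zeta/2$. So (2.2) gives

$$\tfrac\zeta2\,\mu(X_2)\le e(X_1\cup X_2)=O(\eta\delta/\zeta^4),$$

that is, $\mu(X_2)=O(\zeta\delta)$. The first claim follows from $\mathbb E|\psi|^3\le\zeta\,\mathbb E\psi^2+\mu(X_2)$.

Let $\sigma=(\ell\,\mathbb E\psi^2)^{1/2}$. For the second claim we may assume $\sigma>\zeta^{1/4}$. Put $Z=\sigma^{-1}\sum_{i>j}\psi(b_i)$ and $h=-\Phi^{-1}(M_j)$. By symmetry, $\mathbb E[fZ]=\sigma$. Since $0\le f\le1$, we have $fZ\le(Z-h)_++hf$. The Berry–Esseen theorem and the first claim now give

$$\sigma\le\phi(h)-h\Phi(-h)+hM_j+O(\zeta/\sigma^3)=I(M_j)+O(\zeta^{1/4}).$$

Squaring completes the proof. $\square$

**Lemma 3.3.** *Let $0<\gamma<1$, and let $\eta$ be sufficiently small in terms of $\gamma$. In the No case, a cut whose mean on $V_R$ is $t_0$ leaves uncut a weight of at least $s(1-|t_0|)-\gamma$ in the core.*

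*Proof.* Let $f_0$ be the indicator of the positive part of $V_R$, averaged over all reorderings of the entries. Put $\beta=\gamma/4$ and $f=\beta+(1-2\beta)f_0$. Then $|f-f_0|\le\beta$, and $M_j\in[\beta,1-\beta]$ for all $j$. Whichever side the vertex $(b_1,\dots,b_r)$ takes, at least the fraction $\min(M_r,1-M_r)-\beta$ of the weight at that vertex is uncut.

Let $\theta=\cos^2(\pi s)$. Since $\tan(\pi s)<1/3$, we have $\theta>0.9$. For $0\le t\le0.9$ define

$$k(t)=\sqrt{\frac{1-\theta}{\theta-t}},\qquad J(t,x)=\int_0^x\Big(1-2\Phi\big(k(t)\Phi^{-1}(y)\big)\Big)\,dy .$$

Write $\tau=\Phi^{-1}(x)$. Using $k'=k/(2(\theta-t))$ and $1+k^2=(1-t)/(\theta-t)$, we find

$$J_{xx}=-\frac{2k\phi(k\tau)}{\phi(\tau)},\qquad J_t=-2k'\int_{-\infty}^\tau v\,\phi(kv)\phi(v)\,dv=\frac{k\phi(k\tau)\phi(\tau)}{1-t}.$$

Therefore

$$J_{xx}<0,\qquad J_t+\frac{I(x)^2}{2(1-t)}J_{xx}=0.\tag{3.1}$$

Also $J(t,0)=J(t,1)=0$ and $|J_x|\le1$. The number $J(0,\frac12)$ is the Gaussian measure of the wedge $\{(v,v'):|v'|<k(0)v\}$. This equals $s$, because $k(0)=\tan(\pi s)$. Together with concavity, these facts give

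$$J(0.9,x)\le\min(x,1-x),\qquad J(0,x)\ge2s\min(x,1-x).\tag{3.2}$$

The function $J$ is smooth on $[0,0.9]\times[\beta,1-\beta]$. Fix $j<r$, put $t=j/m$, and condition on $b_1,\dots,b_j$. Taylor's formula at $(t,M_j)$ and Lemma 3.2 give

$$
\begin{aligned}
\mathbb EJ\big(t+\tfrac1m,M_{j+1}\big)-J(t,M_j)&=\frac{J_t}m+\frac{J_{xx}}2\,\mathbb E(M_{j+1}-M_j)^2+O_\beta\Big(\frac1{m^2}+\frac\zeta m\Big)\\
&\ge-\frac{O_\beta(\zeta^{1/4})}m .
\end{aligned}
$$

The last step uses (3.1), $\ell=m(1-t)$ and $1/m=O(\eta)$. Summing over $j<r$ and applying (3.2), we obtain

$$\mathbb E\min(M_r,1-M_r)\ge2s\min(M_0,1-M_0)-O_\beta(\zeta^{1/4}).$$

Since $|M_0-(1+t_0)/2|\le\beta$, the lemma follows. $\square$

**Theorem 3.4.** *Assume the Small-Set Expansion Hypothesis. Then it is NP-hard to approximate MB with ratio 0.963 on weighted graphs with $A=1$. More generally, for every $p\ge2$, every ratio larger than*

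$$\frac{0.8981+0.408p}{0.964+0.408p}$$

*is NP-hard to achieve on weighted graphs for which both (2.1) and the level-$p$ Lasserre relaxation have value $W$.*

*Proof.* Consider a bisection of $G$ in the No case. Let $t_0$ be its mean on $V_R$, and let $t_1,\dots,t_{2p}$ be its means on the leaves of the stars. Balance gives $d\,|\sum_kt_k|\le2|V_L|+4p$, so $\sum_kt_k=O(1/N)$. The number of terms is odd, and hence

$$\sum_{k=0}^{2p}(1-|t_k|)=\sum_k|\operatorname{sgn}t_k-t_k|\ge\Big|\sum_k\operatorname{sgn}t_k\Big|-\Big|\sum_kt_k\Big|\ge1-O(1/N).$$

The uncut weight in the $k$th star is at least $s(1-|t_k|)$. By Lemma 3.3 with $\gamma=0.00005$, the total uncut weight is at least $s-\gamma-O(1/N)\ge0.1019$.

Thus $w^*\le W-0.1019$ in the No case, while $w^*\ge W-0.036$ in the Yes case by Lemma 3.1. Here $W=1+0.408p$, and Lemma 2.2 applies in both cases. For $p=2$ the quotient is $1.7141/1.78<0.963$. $\square$

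## 4. An Algorithm for $A$ Close to 1

Besides (2.1), the algorithm uses a second vector solution, obtained from the Lasserre hierarchy. As is customary, we ignore the arbitrarily small errors made in solving semidefinite programs.

For unit vectors $u_0,\dots,u_n$, let $\bar u_i$ be the normalized component of $u_i$ orthogonal to $u_0$. If that component vanishes, let $\bar u_i$ be a new unit vector orthogonal to all the others.

**Lemma 4.1** ([1, Lemma 3.1], based on [20]). *For every fixed $\xi>0$ one can find in polynomial time unit vectors $u_0,\dots,u_n$ such that each triple $u_0,u_i,u_j$ satisfies the triangle inequalities and*

$$\frac12\sum_{i<j}w_{ij}(1-u_i\cdot u_j)\ge w^*-\xi W,\qquad\sum_{i=1}^nu_0\cdot u_i=0,\qquad\sum_{i,j=1}^n|\bar u_i\cdot\bar u_j|\le\xi^2n^2 .$$

Fix $\xi>0$ such that $1/\xi$ is an integer.

**Block Algorithm**

Step 1. **SDP Solving:** Compute an optimal solution $v_1,\dots,v_n$ of (2.1) and the vectors of Lemma 4.1.

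Step 2. **Grouping:** Draw independent standard Gaussian vectors $g_1,\dots,g_{1/\xi^3}$ and put $\sigma_i=\operatorname{sgn}(g_1\cdot v_i)$. Divide $V$ into cells according to the list of signs of the numbers $\sigma_iv_i\cdot g_l$. A cell is *large* if it has at least $\xi n$ vertices.

Each large cell $K$ is a *block*. Its *centre* $c_K$ is a vector $\sigma_jv_j$, $j\in K$, that minimizes $\sum_{i\in K}\|\sigma_iv_i-\sigma_jv_j\|$.

For each large $K$ draw $o_K$ uniformly from $[0,1)$. Divide each remaining cell into blocks according to the list of integers $\lfloor\xi^{-2}\sigma_iv_i\cdot c_K+o_K\rfloor$. The centre of such a block is any one of its vectors $\sigma_iv_i$.

Step 3. **Ordering:** On each block where the $\sigma_i$ have negative sum, reverse these signs and the centre. Number the blocks $C_1,C_2,\dots$, with centres $c_1,c_2,\dots$, so that the numbers $d_k=\sum_{i\in C_k}\sigma_i$ are nonincreasing. Add empty blocks with centre $v_1$ if needed, so that there are at least five.

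Step 4. **Choosing Means:** Let $b^0_i=\sigma_iu_0\cdot u_i$. Let $b^1,\dots,b^5\in[-1,1]^n$ be given by Lemma 4.2 below.

Step 5. **Rounding:** Draw a new standard Gaussian vector $g$. For $k=0,\dots,5$, put $x_i^k=\sigma_i$ if $\sigma_i\bar u_i\cdot g\le\Phi^{-1}((1+b_i^k)/2)$, and $x_i^k=-\sigma_i$ otherwise.

Step 6. **Vertex Swapping:** Apply Lemma 2.1 to the six cuts and return the best bisection.

Define

$$D=\max\Big\{0,\ \min_{\nu\in\{\pm1\}^4}\Big|\sum_{k\le4}\nu_kd_k\Big|-\sum_{k\ge5}d_k\Big\}.$$

**Lemma 4.2.** *For each $k\in\{1,\dots,5\}$ one can compute $b^k\in[-1,1]^n$ that is constant on every block, takes only the values $\pm1$ outside $C_k$, and satisfies $|\sum_i\sigma_ib_i^k|\le D$.*

*Proof.* Start with the minimizing signs $\nu_1,\dots,\nu_4$. Add $d_6,d_7,\dots$ in turn, each with the sign opposite to that of the current sum. Since $d_j\le d_5$ for $j\ge6$, induction shows that after $d_j$ has been added, the absolute value of the sum is at most $d_5+D+\sum_{l>j}d_l$. At the end,

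$$\Big|\sum_{j\ne5}\nu_jd_j\Big|\le d_5+D.$$

For $k\le4$, replacing the term $\nu_kd_k$ by $\nu_kd_5$ changes this sum by $d_k-d_5$ in absolute value. So for every $k\le5$, some signed sum of the $d_j$ with $j\ne k$ has absolute value at most $d_k+D$. Use these signs outside $C_k$. On $C_k$ use the value in $[-1,1]$ that cancels as much of the sum as possible. $\square$

## 5. Analysis of the Block Algorithm

Call an edge $(i,j)$ *good* if its ends lie in one block and $\sigma_i=-\sigma_j$.

**Lemma 5.1.** *If $A\ge1-\xi^8$, then the edges that are not good have expected weight at most $3\xi W$, and $\mathbb ED\le10\xi n$.*

*Proof.* For an edge $(i,j)$, let $\theta$ be the angle between $v_i$ and $-v_j$. The probability that some $g_l$ fails to separate $v_i$ from $v_j$ is at most $\xi^{-3}\theta/\pi\le\xi^{-3}\sin(\theta/2)$. If none fails, then $i$ and $j$ share a cell, $\sigma_i=-\sigma_j$, and $\|\sigma_iv_i-\sigma_jv_j\|=2\sin(\theta/2)$. There are at most $1/\xi$ large cells, so the subdivision then separates $i$ from $j$ with probability at most $2\xi^{-3}\sin(\theta/2)$. The weighted mean of $\sin^2(\theta/2)$ is $1-A$. Hence that of $\sin(\theta/2)$ is at most $\xi^4$, which proves the first claim.

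Any two vertices $i,j$ share a cell exactly when $v_i$ has the same list of signs as $v_j$ or as $-v_j$. Thus

$$\mathbb E\big[1_{\text{same cell}}\,\|\sigma_iv_i-\sigma_jv_j\|\big]\le2\max_{0\le\theta\le\pi}\theta(1-\theta/\pi)^{1/\xi^3}\le\frac{2\pi}e\xi^3\le3\xi^3 .$$

By the choice of centres, $T=\sum_{K\text{ large}}\sum_{i\in K}\|\sigma_iv_i-c_K\|$ satisfies $\mathbb ET\le3\xi^3n^2/(\xi n)=3\xi^2n$.

Let $L$ be the set of $k\le4$ for which $C_k$ is a large cell, and put $y=\sum_{k\in L}d_kc_k$. From $\sum_iv_i=0$ we get

$$\Big|\sum_kd_k\,y\cdot c_k\Big|=\Big|\sum_k\sum_{i\in C_k}\sigma_i\,y\cdot(c_k-\sigma_iv_i)\Big|\le nT+\xi^2n^2=:Z^2 ,$$

where $Z\ge0$. Here we used $\|y\|\le n$ on the large cells, and $|y\cdot(c_k-\sigma_iv_i)|\le\xi^2n$ on the other blocks. It follows that $\|y\|^2\le\|y\|\sum_{k\notin L}d_k+Z^2$, and so $\|y\|\le\sum_{k\notin L}d_k+Z$. Each $k\le4$ outside $L$ has $d_k<\xi n$. Therefore

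$$\Big\|\sum_{k\le4}d_kc_k\Big\|\le\sum_{k\ge5}d_k+8\xi n+Z,\qquad\mathbb EZ\le2\xi n.\tag{5.1}$$

On four points the triangle inequalities describe the cut polytope [2]. We recall the argument. For $\nu\in\{\pm1\}^4$ put $q(\nu)=1+\sum_{k<l\le4}\nu_k\nu_l\,c_k\cdot c_l$. If the entries of $\nu$ and $\nu'$ have opposite products, then $\nu$ differs from $\nu'$ or $-\nu'$ in exactly one place. So $q(\nu)+q(\nu')\ge0$ by a triangle inequality. Hence, for a suitable constant $t$, the numbers $(q(\nu)+t\nu_1\nu_2\nu_3\nu_4)/16$ form a probability distribution.

Under this distribution $\mathbb E\nu_k\nu_l=c_k\cdot c_l$. So some $\nu$ satisfies $|\sum_{k\le4}\nu_kd_k|\le\|\sum_{k\le4}d_kc_k\|$, and (5.1) gives the second claim. $\square$

We next study one edge. Let $X_1,X_2$ be jointly standard normal with correlation $\cos\pi z$, where $0\le z\le1$. We use Gebelein's inequality (see [6]):

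$$|\operatorname{Cov}(f_1(X_1),f_2(X_2))|\le|\cos\pi z|\sqrt{\operatorname{Var}f_1(X_1)\operatorname{Var}f_2(X_2)}.\tag{5.2}$$

We also use Plackett's identity. It says that the derivative of $\Pr[X_1\le\tau_1,X_2\le\tau_2]$ with respect to the correlation is the joint density at $(\tau_1,\tau_2)$.

For $i=1,2$ let $b_i=\sin\alpha_i$ with $|\alpha_i|\le\pi/2$, and let $\tau_i=\Phi^{-1}((1+b_i)/2)$. Let $a$ be the probability that exactly one of the events $X_i\le\tau_i$ occurs. Put

$$\Delta=\frac{|b_1-b_2|}2,\qquad Q=\cos^2\frac{\alpha_1+\alpha_2}2 .$$

**Lemma 5.2.** *We have $a^2\le\Delta^2+z^2Q^{\pi/2}$. In particular, $a\le z$ if $b_1=b_2$.*

*Proof.* By continuity and symmetry, assume that $|b_i|<1$, $0<z<1$ and $\tau:=(\tau_1+\tau_2)/2\ge0$. The function $q(t_1,t_2)=\Pr[X_1\le t_1,X_2>t_2]$ is log-concave, since marginals of log-concave functions are log-concave [17]. The numbers $q(\tau_1,\tau_2)$ and $q(\tau_2,\tau_1)$ have sum $a$ and difference $\pm\Delta$. So $a^2-\Delta^2\le4q(\tau,\tau)^2$. By Plackett's identity,

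$$q(\tau,\tau)=\frac1{2\pi}\int_0^{\pi z}e^{-\tau^2/(1+\cos t)}\,dt\le\frac z2\,e^{-\tau^2/2}.$$

It remains to show that $e^{-2\tau^2/\pi}\le Q$.

Put $\alpha(t)=\arcsin(2\Phi(t)-1)$. A centred square has no more Gaussian measure than the centred disc of the same area. This gives Pólya's inequality $e^{-2\tau^2/\pi}\le\cos^2\alpha(\tau)$.

Further, $\alpha'(t)=(M(t)M(-t))^{-1/2}$, where $M(t)=\Phi(t)/\phi(t)=\int_0^\infty e^{tv-v^2/2}dv$ is log-convex. So $\alpha'$ is even and nonincreasing in $|t|$. Hence $\alpha(\tau+h)+\alpha(\tau-h)$ is nonincreasing for $h\ge0$. As $\alpha$ is odd and increasing, we get $0\le\alpha_1+\alpha_2\le2\alpha(\tau)$. Thus $\cos^2\alpha(\tau)\le Q$. $\square$

Now put $\Pi=\cos\alpha_1\cos\alpha_2$ and $\varepsilon=\frac12(1-b_1b_2-\Pi\cos\pi z)$.

**Lemma 5.3.** *Suppose that some pair of $\pm1$ random variables has means $b_1,b_2$ and disagrees with probability $\varepsilon$. Suppose also that $z=\frac12$ if $\Pi=0$. Then*

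$$F:=0.54\,a+0.092\,z-0.954\,\varepsilon\le0.046 .$$

*Proof.* *Case 1: $z\ge\frac12$.* By (5.2), $a\le\varepsilon$. We claim that $z\le\frac12+\varepsilon$, which then gives $F\le0.046$.

We may assume $z>\frac12$. Let $p_{\pm\pm}$ be the distribution of the pair. By symmetry assume $p_{++}\ge p_{--}$, so that $p_{++}\ge(1-\varepsilon)/2$. We have

$$0<\Pi|\cos\pi z|=4(p_{+-}p_{-+}-p_{++}p_{--}),\qquad\Pi\ge4p_{++}\sqrt{p_{+-}p_{-+}} .$$

Hence $p_{++}|\cos\pi z|\le\sqrt{p_{+-}p_{-+}}\le\varepsilon/2$, which implies $|\cos\pi z|\le2\varepsilon$. The claim follows from $z-\frac12\le\frac12|\cos\pi z|$.

From now on $z<\frac12$. The hypothesis gives $\Delta\le\varepsilon$. If $z=0$, then $a=\Delta$ and $F\le0$, so let $z>0$. Put $S=\sin^2(\pi z/2)$ and $\omega=\sin^2\frac{\alpha_1-\alpha_2}2$. Elementary identities give

$$\Pi=Q-\omega,\qquad\Delta^2=Q\omega,\qquad\varepsilon=QS+(1-S)\omega.\tag{5.3}$$

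*Case 2: $z\ge0.36$ or $Q\le\frac17$.* By Plackett's identity the two threshold events are positively correlated. So $a\le\frac12(1-b_1b_2)\le\varepsilon+Q(\frac12-S)$. Since $\varepsilon\ge QS$,

$$F\le0.092z+Q(0.27-0.954S).$$

This suffices when the bracket is nonpositive. That includes all $z\ge0.36$, where $S>0.287$. Otherwise $z<0.36$, $Q\le\frac17$ and $S\ge2.2z^2$, so

$$F\le0.092z+\frac{0.27-2.09z^2}7\le\frac{0.27}7+\frac{7(0.092)^2}{4(2.09)}<0.0457.$$

*Case 3: $z\le0.36$ and $\frac17\le Q\le1$.* Put $Y=QS$. Since $Y\le S\le\frac12$, we have $(1-S)/Q=S(1-S)/Y\ge1-Y$. By (5.3),

$$\varepsilon\ge\max\{\Delta,\ Y+(1-Y)\Delta^2\}.\tag{5.4}$$

By Lemma 5.2,

$$F\le\bar F:=0.54\sqrt{\Delta^2+z^2Q^{\pi/2}}+0.092z-0.954\varepsilon .$$

We bound $\bar F$ using only (5.4). Fix $Y,\Delta,\varepsilon$, and regard $z=\frac2\pi\arcsin\sqrt S$ and $Q=Y/S$ as functions of $\ln S$. Both are log-convex, since the power series of $\arcsin$ has nonnegative coefficients. Sums, products and positive powers preserve log-convexity, so $\bar F$ is convex in $\ln S$. It is therefore enough to treat the boundary cases $z=0.36$, $Q=\frac17$ and $Q=1$.

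Write $u=zQ^{\pi/4}$. We may assume $0.54\sqrt{\varepsilon^2+u^2}>0.954\varepsilon$, as otherwise $\bar F\le0.092z$. Then $\sqrt{\varepsilon^2+u^2}+u>3.222\varepsilon$, and so $\sqrt{\varepsilon^2+u^2}\le u+\varepsilon/3.222$. Consequently

$$\bar F\le0.54\,zQ^{\pi/4}+0.092z-0.786\,QS.\tag{5.5}$$

(a) If $z=0.36$, the right side of (5.5) is at most $0.03312+0.1944Q^{\pi/4}-0.2255Q$. This concave function is largest at $Q=0.162\ldots$, where it is less than $0.044$.

(b) If $Q=\frac17$, the right side of (5.5) has derivative at least $0.209-0.113\pi/2>0$ in $z$. So it is bounded by its value at $z=0.36$, which is covered by (a).

(c) If $Q=1$ and $z\ge\frac14$, the right side of (5.5) is $0.632z-0.786S$. It decreases on $[\frac14,0.36]$ and is less than $0.043$ at $z=\frac14$.

(d) Finally let $Q=1$ and $z\le\frac14$, so that $Y=S$. Put $x=\pi z/2\le\pi/8$ and $\Delta_0=S/(1-S)=\tan^2x$. The two bounds in (5.4) agree at $\Delta=\Delta_0$.

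For $\Delta\ge\Delta_0$, substituting the first bound into $\bar F$ gives a decreasing function of $\Delta$. For $\Delta\le\Delta_0$, substituting the second gives an increasing function of $\Delta$, because

$$(1-S)\sqrt{\Delta^2+z^2}\le\sqrt{S^2+(1-S)^2z^2}\le\sqrt{0.147^2+0.22^2}<\frac{0.27}{0.954}.$$

Hence $\bar F\le0.54\sqrt{\Delta_0^2+z^2}-0.954\Delta_0+0.092z$. This bound only grows when $\Delta_0$ is replaced by the smaller number $\Delta_1=x^2+\frac23x^4$. Using $\sqrt{\Delta_1^2+z^2}\le z+\Delta_1^2/(2z)$, we get

$$\bar F\le h(x):=\frac{1.264}\pi x-0.954\Big(x^2+\frac23x^4\Big)+0.135\pi x^3\Big(1+\frac23x^2\Big)^2 .$$

On $[0,\pi/8]$ we have $h''(x)\le-1.908+2.55x+11.4x^3+8x^5<0$. Also $h(0.235)<0.0459$ and $|h'(0.235)|<10^{-4}$. The tangent line at $0.235$ therefore shows that $h<0.046$. $\square$

**Theorem 5.4.** *For fixed $\xi$, the Block Algorithm runs in randomized polynomial time. On instances with $A\ge1-\xi^8$ its ratio is at least $0.954-30\xi$.*

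*Proof.* The running time is clear. Condition on Steps 1–4. Choose the cut $x^0$ with probability $0.54$, and each of $x^1,\dots,x^5$ with probability $0.092$.

For a good edge $(i,j)$, let $\pi z$ be the angle between $\sigma_i\bar u_i$ and $\sigma_j\bar u_j$. The edge is uncut exactly when one of its two tests in Step 5 succeeds and the other fails. For $x^0$ this has probability $a$, computed with the means $b_i^0,b_j^0$. The corresponding $\varepsilon$ is $\frac12(1+u_i\cdot u_j)$. The triangle inequalities for $u_0,u_i,u_j$ state that the four probabilities $p_{\pm\pm}$ are nonnegative, so Lemma 5.3 applies.

For $k\ge1$, the cut $x^k$ cuts the edge with certainty unless the edge lies in $C_k$. In that case it fails with probability at most $z$, by Lemma 5.2. This happens for at most one $k$. So the chosen cut cuts the edge with probability at least

$$1-0.54a-0.092z\ge0.954(1-\varepsilon)=0.954\cdot\frac{1-u_i\cdot u_j}2 .$$

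For every $k$, Lemmas 4.1 and 4.2 give $|\mathbb E\sum_ix_i^k|\le D$. By (5.2) and Lemma 4.1, $\operatorname{Var}\sum_ix_i^k\le\xi^2n^2$. So vertex swapping costs at most $(D/n+\xi)W$ in expectation.

Now average over Step 2 and use Lemma 5.1. The best of the six bisections has expected weight at least

$$0.954\,(w^*-\xi W-3\xi W)-11\xi W\ge(0.954-30\xi)\,w^*,$$

because $W\le2w^*$. $\square$

Table 1 collects the bounds.

Table 1: Polynomial-time ratios for weighted MB on instances with $A=1$.

| Source | Ratio | Status |
|---|---|---|
| Xu and Han [21] | 0.7456 | achieved for large $n$ |
| Austrin, Benabbas and Georgiou [1] | 0.8776 | achieved |
| Theorem 5.4 | any constant below 0.954 | achieved |
| Theorem 3.4 | 0.963 | NP-hard under the Small-Set Expansion Hypothesis |

We have not determined the exact threshold. Most of the remaining interval comes from the Yes case of the reduction. In the known hardness result for Max-Cut [15], an uncut weight $s$ in the No case is paired with $\sin^2(\pi s/2)$ in the Yes case. A core with this pair of values and $s=0.14$ would replace 0.963 by 0.956. We do not know whether such a core exists.
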